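# A Short Proof That the Kernelized Stein Discrepancy Test Misses a Distant Gaussian Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests based on kernelized Stein discrepancy (KSD) see the target distribution only through its score function at the sample points. Liu, Duncan and Gandy (2023) considered $n$ points drawn from one component of a Gaussian mixture whose two means are a distance $r$ apart. They proved that the KSD statistic keeps its null limit whenever $n=o(e^{r^2/64})$. We give a short proof of this theorem. With high probability the whole sample lies in a ball of radius $r/4$, on which the scores of the mixture and of the component are exponentially close. The two statistics can then be compared term by term, with no use of the Fisher divergence and with only first moments of the kernel and its gradients.

## 1. Introduction

A Stein discrepancy (Gorham and Mackey, 2015) measures how far a *candidate* distribution $Q$ is from a *target* distribution $P$ without integrating against $P$. Its kernelized form, the KSD (Chwialkowski et al., 2016; Liu et al., 2016), can be estimated from a sample of $Q$ and the score function of $P$. It therefore gives a goodness-of-fit test for targets known only up to a constant factor.

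A distant mixture component hardly changes the score near the data, so the test may fail to notice that the component is missing. Liu et al. (2023, Thm. 3.4) made this quantitative for a bimodal Gaussian target. Their proof has two parts. A general proposition controls the statistic by the Fisher divergence between $Q$ and $P$, and a separate lemma estimates that divergence for the mixture.

**Contributions.** We replace both parts by one elementary estimate (Prop. 3.1). Its proof is a union bound, a pointwise bound on a ball, and Markov's inequality. The theorem follows with its original rate, in every dimension, and for the original class of kernels (Thm. 3.3). The only result we import is the classical limit of the statistic under the null hypothesis, which the original proof also imports. We also show that the mixing weight $\pi=0$, which the original statement allows, must be excluded.

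**Outline.** Section 2 recalls the statistic and its null limit. Section 3 states the results, which are proved in Appendices A and B. Section 4 compares the argument with earlier work, and Section 5 discusses its scope. Appendix C contains supplementary checks.

**Notation.** The dimension $d$ is fixed and $\|\cdot\|$ is the Euclidean norm. Throughout, $Q=\mathcal N(0,I_d)$ has density $q$, and $x_1,x_2,\dots$ are independent draws from $Q$. Inside an expectation, $x$ and $y$ are also independent draws from $Q$. The score of a density $p$ is $s_p=\nabla\log p$, so $s_q(x)=-x$. The kernel $k:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is fixed, symmetric and twice continuously differentiable. This smoothness is part of the Stein-class assumption made by Liu et al. (2016) and Liu et al. (2023).

## 2. Kernelized Stein Discrepancy Test

For a target $P$ with positive, continuously differentiable density $p$, the *Stein kernel* is

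$$
u_P(x,y)=s_p(x)^\top s_p(y)\,k(x,y)+s_p(x)^\top\nabla_yk(x,y)+s_p(y)^\top\nabla_xk(x,y)+\nabla_x\!\cdot\!\nabla_y\,k(x,y).
\tag{1}
$$

The KSD test rejects $H_0:Q=P$ for large values of

$$
\hat{\mathbb D}_P=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}u_P(x_i,x_j).
$$

Its null behaviour comes from the limit theorem for degenerate U-statistics (Serfling, 1980, Sec. 5.5.2), which reads as follows. Let $h$ be symmetric, with $\mathbb E[h(x,y)^2]<\infty$ and $\mathbb E_y[h(x,y)]=0$ for almost every $x$. Then, as $n\to\infty$,

$$
\frac1{n-1}\sum_{1\le i\ne j\le n}h(x_i,x_j)\ \to_d\ \sum_{j\ge1}c_j(Z_j^2-1),
$$

where the $Z_j$ are independent $\mathcal N(0,1)$ variables and the $c_j$ are the eigenvalues of the integral operator with kernel $h$ on $L^2(Q)$.

For $h=u_Q$, the condition $\mathbb E_y[h(x,y)]=0$ is Stein's identity (rederived in Appendix C.1). Hence, if $\mathbb E|k(x,y)|<\infty$ and $\mathbb E[u_Q(x,y)^2]<\infty$, then

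$$
n\hat{\mathbb D}_Q\ \to_d\ \sum_{j\ge1}c_j(Z_j^2-1),
\tag{2}
$$

where $c_j$ now denotes the eigenvalues of $u_Q$. This is the standard null limit of the test (Liu et al., 2016, Thm. 4.1). It concerns $Q$ alone and involves no mixture.

## 3. Limitations of the KSD Test for Separated Modes

We compare the statistic for the mixture with the null statistic computed from the *same* sample. The following bound is proved in Appendix A.

**Proposition 3.1.** *Let $P=\pi\mathcal N(0,I_d)+(1-\pi)\mathcal N(\Delta,I_d)$ with $\pi\in(0,1]$ and $\Delta\in\mathbb R^d$, and put $r=\|\Delta\|$. Let $G=|k|+\|\nabla_xk\|+\|\nabla_yk\|$, and suppose that $M=\mathbb E[G(x,y)]$ is finite. Then, for all $n\ge2$ and $t>0$,*

$$
\Pr\big(n\,|\hat{\mathbb D}_P-\hat{\mathbb D}_Q|>t\big)\ \le\ 2^{d/2}\,n\,e^{-r^2/64}+\frac{M\,r(1+2r)}{\pi t}\,n\,e^{-r^2/4}.
\tag{3}
$$

**Remark 3.2.** The first term in (3) bounds the chance that some sample point has norm greater than $r/4$. The second accounts for the distant component when no point does.

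Both terms tend to zero when $n=o(e^{r^2/64})$. Together with (2), this gives the theorem, as detailed in Appendix B.

**Theorem 3.3** (Liu et al., 2023, Thm. 3.4). *Fix $\pi\in(0,1]$, and let $P_\nu=\pi\mathcal N(0,I_d)+(1-\pi)\mathcal N(\Delta_\nu,I_d)$ with $\Delta_\nu\in\mathbb R^d$, $\nu=1,2,\dots$. Suppose that $\mathbb E[u_Q(x,y)^2]<\infty$ and*

$$
\mathbb E|k(x,y)|<\infty,\qquad \mathbb E\|\nabla_xk(x,y)\|^2<\infty,\qquad \mathbb E\|\nabla_yk(x,y)\|^2<\infty.
\tag{4}
$$

*Let $n_\nu\to\infty$ with $n_\nu=o\big(e^{\|\Delta_\nu\|^2/64}\big)$, and compute $\hat{\mathbb D}_{P_\nu}$ from $x_1,\dots,x_{n_\nu}$. Then, with $c_j$ and $Z_j$ as in (2),*

$$
n_\nu\hat{\mathbb D}_{P_\nu}\ \to_d\ \sum_{j\ge1}c_j(Z_j^2-1)\qquad(\nu\to\infty).
$$

**Remark 3.4.** The original theorem takes over the setting of its authors' Prop. 3.1, which includes $n_\nu\to\infty$ and $\mathbb E[u_Q^2]<\infty$. We have written these hypotheses out. The eigenvalues are those of $u_Q$, as in the original proof. The original statement also allows $\pi=0$, but its proof divides by $\pi$, and the conclusion is false at that value (Appendix C.2).

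**Remark 3.5.** The radius $r/4$ was chosen to keep the arithmetic simple. With a larger radius, the same proof replaces $1/64$ by any positive constant below $3/2-\sqrt2$, for example $1/12$ (Appendix C.3).

## 4. Related Work

**Comparison through the Fisher divergence.** The only earlier proof of Thm. 3.3 that we know is that of Liu et al. (2023, Apps. A and B). It first bounds $\mathbb E|u_P-u_Q|$ in terms of $F=\mathbb E\|s_p(x)-s_q(x)\|^2$, by repeated use of the Cauchy–Schwarz inequality and a second-moment expansion of the product of scores. It then estimates $F$ by splitting the integral at a ball, bounding the inner and outer parts separately, and balancing the two bounds.

We keep two ingredients of that proof. One is the comparison with $\hat{\mathbb D}_Q$ through Markov's inequality and Slutsky's theorem. The other is the explicit score difference and its bound on a ball. The change is to restrict the *sample* to the ball before taking any expectation. The scores are then bounded by constants, so the second-moment calculation disappears, $F$ is never needed, and no score has to be estimated outside the ball.

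The original Cauchy–Schwarz step also uses $\mathbb E[k^2]$, whereas (4) lists only $\mathbb E|k|$. Passing from one to the other takes a further argument, such as the Gaussian Poincaré inequality. Our proof uses $\mathbb E|k|$ directly.

**Blindness of score-based methods.** Gorham et al. (2019) observed that a Stein discrepancy needs a large sample to tell a well-separated Gaussian mixture from one of its components. Wenliang and Kanagawa (2020) studied the vanishing of the population Fisher divergence and Stein discrepancy as the modes separate.

**Samples that stay near a mode.** The idea that these methods fail because the sample does not reach the region where the scores differ is not ours. It underlies the example of Gorham et al. (2019). It is stated for score matching by Wenliang et al. (2019, Sec. 3.1) and for the KSD test by Liu et al. (2022). Bénard et al. (2023) build it into their analysis of Stein thinning, by assuming that the candidate is supported on balls around the modes. Prop. 3.1 turns this idea directly into a proof of the limit theorem.

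## 5. Discussion and Conclusion

A sample of size $o(e^{r^2/64})$ is unlikely to contain a point even a quarter of the way to the second mean. On such a sample the mixture and its first component give almost the same statistic, and hence the same limit. This comparison does not require positive definiteness, Stein's identity or second moments.

### 5.1 Limitations and Future Work

The argument uses the light tails of $Q$ and a uniform bound on the score difference. It does not reprove the general Fisher-divergence criterion of Liu et al. (2023, Prop. 3.1), which concerns other distributions as well. As in the original theorem, the kernel is fixed, so data-dependent bandwidths are not covered. We do not claim that the exponent in Remark 3.5 is optimal.

## Appendix A. Proof of Proposition 3.1

Let $B=\{x:\|x\|\le r/4\}$, and let $A$ be the event that $x_1,\dots,x_n$ all lie in $B$. Since $\mathbb E\,e^{\|x\|^2/4}=2^{d/2}$, a union bound and Markov's inequality give

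$$
\Pr(A^c)\le 2^{d/2}\,n\,e^{-r^2/64}.
\tag{5}
$$

Put $L(x)=e^{\Delta^\top x-r^2/2}$. Then $p/q=\pi+(1-\pi)L$, so the score difference is

$$
\delta:=s_p-s_q=\frac{(1-\pi)L}{\pi+(1-\pi)L}\,\Delta.
$$

The fraction is at most $\min(1,L/\pi)$, and $L\le e^{-r^2/4}$ on $B$. Hence, for $x,y\in B$,

$$
\|\delta(x)\|,\ \|\delta(y)\|\le\varepsilon:=\frac r\pi\,e^{-r^2/4},
\qquad
\|s_q(x)\|+\|s_p(y)\|\le\|x\|+\|y\|+r\le2r.
$$

By (1),

$$
u_P(x,y)-u_Q(x,y)=\big[\delta(x)^\top s_p(y)+s_q(x)^\top\delta(y)\big]\,k(x,y)+\delta(x)^\top\nabla_yk(x,y)+\delta(y)^\top\nabla_xk(x,y),
$$

so $|u_P-u_Q|\le(1+2r)\,\varepsilon\,G$ on $B\times B$. On the event $A$ this applies to every pair $(x_i,x_j)$. Averaging over $i\ne j$ and taking expectations yields

$$
\mathbb E\big[\mathbf 1_A\,|\hat{\mathbb D}_P-\hat{\mathbb D}_Q|\big]\le(1+2r)\,\varepsilon M.
$$

By Markov's inequality, the event $A\cap\{n|\hat{\mathbb D}_P-\hat{\mathbb D}_Q|>t\}$ has probability at most $n(1+2r)\varepsilon M/t$. Adding (5) gives (3). ∎

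## Appendix B. Proof of Theorem 3.3

Condition (4) implies $M<\infty$. For fixed $t>0$, the right side of (3) is at most $Cne^{-r^2/64}$, with $C$ independent of $n$ and $r$. Taking $n=n_\nu$ and $r=\|\Delta_\nu\|$ shows that $n_\nu(\hat{\mathbb D}_{P_\nu}-\hat{\mathbb D}_Q)\to0$ in probability. The conclusion follows from (2) and Slutsky's theorem. ∎

## Appendix C. Supplementary Checks

### C.1 Stein's Identity

The identity used for (2) is standard. We rederive it by the usual cutoff argument, to confirm that it needs no boundary condition beyond the integrability of $k$ and $u_Q$. The product rule gives

$$
q(x)\,u_Q(x,y)\,q(y)=\nabla_x\!\cdot\!\nabla_y\big[q(x)k(x,y)q(y)\big].
$$

Take $\varphi,\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=1$, and let $R>0$. Integrating by parts in $x$ and in $y$ gives

$$
\mathbb E\big[\varphi(x)\,u_Q(x,y)\,\psi(y/R)\big]=R^{-1}\,\mathbb E\big[k(x,y)\,\nabla\varphi(x)^\top(\nabla\psi)(y/R)\big].
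$$

As $R\to\infty$, the right side tends to $0$, and the left side tends to $\mathbb E[\varphi(x)u_Q(x,y)]$ by dominated convergence. Since $\varphi$ is arbitrary, $\mathbb E_y[u_Q(x,y)]=0$ for almost every $x$.

### C.2 Failure at $\pi=0$

Take $k(x,y)=e^{-\|x-y\|^2/2}$, which meets the kernel hypotheses of Thm. 3.3. If $\pi=0$, then $\delta\equiv\Delta$ and

$$
u_P=r^2k+\Delta^\top g+u_Q,\qquad g:=\nabla_xk+\nabla_yk-(x+y)k.
$$

The functions $k$, $g$ and $u_Q$ are square-integrable and do not depend on $\Delta$. Their U-statistics have variance $O(1/n)$, so they converge in probability to their means. Hence $\hat{\mathbb D}_P/r^2\to\mathbb E[k(x,y)]>0$ in probability whenever $n,r\to\infty$. It follows that $n\hat{\mathbb D}_P\to\infty$ in probability, however slowly $n$ grows.

### C.3 A Larger Exponent

Let $a=\sqrt2-1$ and $c_*=3/2-\sqrt2$, so that $c_*=a^2/2=1/2-a$. Given $c\in(0,c_*)$, put $\lambda=c/a^2<1/2$. Repeat Appendix A with the ball of radius $ar$, using $\mathbb E\,e^{\lambda\|x\|^2}=(1-2\lambda)^{-d/2}$ in the union bound. On this ball $L\le e^{-c_*r^2}$, and $\|x\|+\|y\|+r\le2r$ still holds. Therefore

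$$
\Pr\big(n\,|\hat{\mathbb D}_P-\hat{\mathbb D}_Q|>t\big)\le(1-2\lambda)^{-d/2}\,n\,e^{-cr^2}+\frac{M\,r(1+2r)}{\pi t}\,n\,e^{-c_*r^2}.
$$

As in Appendix B, the conclusion of Thm. 3.3 follows whenever $n_\nu\to\infty$ and $n_\nu=o\big(e^{c\|\Delta_\nu\|^2}\big)$.
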